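# Short Proofs of Review-Period Sensitivity in Multiclass Fluid Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the capacity of a multiclass fluid queue can be reassigned only every $\delta$ time units, the $c\mu$ rule may leave capacity idle. Talpur and Sarhangian (2026) proved a priority property of the optimal policies and used it to determine the monotonicity and curvature of the optimal cost in $\delta$. We give short, self-contained proofs of their theorems. For strictly ordered $c\mu$ indices, the priority property follows from a single perturbation, with no induction on the horizon. The shape results assume that $\delta$ is shorter than the horizon, that the lowest-priority class is positive at time $\delta$, and that the other classes start positive and empty in the first period (strictly before its end if there are more than two classes). In this regime, a change of variable writes the cost as the minimum, over one scalar, of an expression affine in $\delta$. The convex, linear and concave regimes correspond to the three possible positions of the minimizer in an interval.

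*Key words:* discrete review, fluid control, $c\mu$ rule, interchange argument, sensitivity analysis

## 1. Introduction

Priority rules for queues usually presume that a server can change classes at any moment. Under that presumption, the $c\mu$ rule can be justified by a brief interchange argument (Buyukkoc et al. 1985). The situation changes when staff are assigned for whole shifts, because capacity committed to a class is wasted once that class runs out of work. Chan et al. (2021) studied this effect in a many-server fluid model motivated by emergency departments, and obtained the structure of the optimal policy for two classes.

Talpur and Sarhangian (2026), henceforth TS, ask how the optimal cost of a $K$-class fluid model depends on the review length $\delta$. Their answer consists of a priority theorem (TS Theorem 1) and a description of the monotonicity and curvature of the value function (TS Theorems 4–8). They prove the first by induction on the horizon, using a single-period lemma and a two-case exchange lemma. For the second, they develop envelope formulas at regular points (TS Theorems 2–3), differentiate the optimality conditions, and determine the signs case by case. We know of no other proofs of these results.

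In this note, we show that both parts have elementary proofs. Our contributions are as follows.

- **Structure of the optimal policy.** We prove the priority theorem with one perturbation. Capacity is lent to the higher-priority class and returned in the next period in which that class is served. The gain of one class and the loss of the other are controlled by the same trapezoid, so no period-by-period accounting is needed.
- **Shape of the value function.** In the first-period clearing regime of TS (Assumption 1), we take as the decision variable the *amount* of capacity diverted from the last class, in place of its *rate*. The objective becomes affine in $\delta$. One calculation then covers two classes and $K$ classes, needs no regularity theory, and gives the second derivative in closed form.
- **Envelope formulas.** The shape results no longer depend on TS Theorems 2–3. We include a proof so that all eight theorems are covered. That proof follows the route of TS, in the manner of Fiacco (1983), and we claim no new idea for it.

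Several ingredients are borrowed. The idea of lending capacity and repaying it at a rate matched to a clearing time appears in the exchange lemma of TS. Waiting for the next service of the favored class is customary in interchange arguments. Lemma 1 is the familiar minimality of the reflection map (see Chen and Yao 2001). The square-root split of capacity goes back to Kleinrock (1964), and TS also use it to aggregate classes.

Section 2 describes the model, and Section 3 gives the priority theorem. Section 4 contains the reduction to one variable and the derivative formulas. Sections 5 and 6 specialize them to two and to more classes, and Section 7 concludes. The proofs are in the Appendix.

### 1.1. Notation

We write $z^+=\max\{z,0\}$. Subscripts $s$ and $\delta$ on a function denote partial derivatives. A function is *smooth* near a point if it agrees there, on its domain, with a $C^\infty$ function on an open set.

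## 2. Problem Description

There are $K\ge2$ classes, with positive arrival rates $\lambda^k$, service rates $\mu^k$ and holding cost rates $h^k$. We measure fluid in units of work, dividing the content of queue $k$ by $\mu^k$. Put
$$\rho_k=\lambda^k/\mu^k,\qquad c_k=h^k\mu^k,\qquad\text{and assume}\quad c_1>\dots>c_K .$$

Fix a horizon $T$ and a review length $\delta\in(0,T]$. Let $n=\lceil T/\delta\rceil$ and $t_i=\min\{i\delta,T\}$. Period $i$ is $I_i=(t_{i-1},t_i]$, and its length is $\Delta_i$. In this period the allocation is a constant vector $u_i$ in the simplex $\mathcal U=\{u\ge0:\sum_ku^k=1\}$. We write $u^k(t)=u_i^k$ for $t\in I_i$. The workloads start at $W^k(0)=w_k\ge 0$ and satisfy
$$W^k(t_{i-1}+r)=\bigl(x_i^k+r(\rho_k-u_i^k)\bigr)^+,\qquad 0\le r\le\Delta_i,\tag{1}$$
where $x_i^k=W^k(t_{i-1})$. The objective is to minimize $\sum_kc_k\int_0^TW^k(t)\,dt$. A minimizer exists by compactness.

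**DP formulation.** Let $g$ be the cost of one period and $f$ its final state. With $v_{n+1}=0$, define
$$q_i(x,u,\delta)=g(x,u,\Delta_i)+v_{i+1}\bigl(f(x,u,\Delta_i),\delta\bigr),\qquad v_i(x,\delta)=\min_{u\in\mathcal U}q_i(x,u,\delta).$$
We write $v(\delta)=v_1(x_1,\delta)$.

The map $z\mapsto z^+$ is convex and nondecreasing. By (1), each $W^k(t)$ is therefore convex in the initial state and the allocations jointly, and nondecreasing in the initial state. Partial minimization preserves convexity, so $q_i$ is convex in $(x,u)$ and $v_i$ is convex in $x$.

## 3. Structure of the Optimal Fluid Policy

To show that a perturbed policy is better, it suffices to bound its workloads from above. The next lemma supplies such bounds.

**Lemma 1.** *Let $Z\ge0$ be continuous and piecewise linear on $[0,T]$. If $Z(0)\ge w_k$ and $Z'\ge\rho_k-u^k$ except at finitely many points, then $W^k\le Z$.*

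**Theorem 1** (TS Theorem 1). *Under every optimal policy, if $W^j(t_i)>0$, then $u_i^m=0$ for all $m>j$. Consequently, in every period $i$,*
$$u_i^k\ \ge\ \min\Bigl\{1-\sum_{l<k}u_i^l,\ \ \rho_k+\frac{x_i^k}{\Delta_i}\Bigr\},\qquad 1\le k\le K-1.\tag{2}$$

The proof allows any initial state and any period lengths. It therefore applies to an optimal decision at every state of the dynamic program.

## 4. First- and Second-Order Sensitivity Analysis

### 4.1. Reduction to One Variable

Write $c=c_K$ and $w=w_K$, and set
$$R=1-\sum_{k<K}\rho_k,\qquad B=R-\rho_K,\qquad a=\frac12\Bigl(\sum_{k<K}w_k\sqrt{c_k}\Bigr)^2 .$$
Once the other classes are empty, class $K$ can be given capacity $R$, and it then drains at rate $B$. The following assumption covers the regimes in the shape theorems of TS.

**Assumption 1.** We have $w_k>0$ for $k<K$, $R>0$ and $\delta<T$. Some optimal policy leaves class $K$ positive at time $\delta$, and one of the following holds.

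- (a) That policy empties classes $1,\dots,K-1$ strictly before time $\delta$. In this case, put $\ell=0$.
- (b) $K=2$ and $\delta>\tilde\delta:=w_1/R$. In this case, put $\ell=w_1$.

We describe a first-period allocation $u$ by the amounts of capacity that the classes $k<K$ receive in excess of their arrivals:
$$s_k=\delta(u^k-\rho_k),\qquad s=\sum_{k<K}s_k=\delta(R-u^K).$$
For $s>0$, define
$$\Phi(s)=c\int_0^T(w+s-Bt)^+dt,\qquad F(s,\delta)=\Phi(s)+\delta\Bigl(\frac as-\frac{cs}2\Bigr).\tag{3}$$
Then $\Phi'=c\tau$, where $\tau(s)=\min\{T,(w+s)/B\}$ if $B>0$ and $\tau(s)=T$ otherwise. Hence
$$F_s=\Bigl(\frac a{s^2}+\frac c2\Bigr)\bigl(G(s)-\delta\bigr),\qquad\text{where}\quad G(s)=\frac{c\,\tau(s)}{a/s^2+c/2}.\tag{4}$$
The function $G$ increases continuously and strictly from $0$ to $2T$. Its inverse $\hat s(\delta)$ is thus the unique minimizer of $F(\cdot,\delta)$ on $(0,\infty)$.

**Proposition 1.** *If Assumption 1 holds at $\delta_0$, it holds for all $\delta$ near $\delta_0$. For these $\delta$, the optimal first allocation is unique, and*
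$$v(\delta)=\min_{s>0,\ \ell\le s\le R\delta}F(s,\delta).\tag{5}$$
*The minimizer is $s(\delta)=\min\{\max\{\hat s(\delta),\ell\},R\delta\}$, and the optimal amounts $s_k$ are proportional to $w_k\sqrt{c_k}$. Class $K$ is positive on $(0,\tau)$, where $\tau=\tau(s(\delta))>\delta$ is the smaller of $T$ and its clearing time.*

Formula (5) explains the shape of $v$. The function $F$ is affine in $\delta$, and a lower envelope of affine functions is concave. Convexity can therefore arise only through the moving constraint $s\le R\delta$.

### 4.2. Derivatives of the Value Function

To locate the point at which that constraint is released, put
$$H(\delta)=\delta F_s(R\delta,\delta)=c\,\delta\,\tau(R\delta)-\frac{c\delta^2}2-\frac a{R^2}.$$
Since $R>B$, we have $\tau(R\delta)>\delta$ for $\delta<T$. Since $\tau$ is also nondecreasing, $H$ is strictly increasing on $(0,T]$. Define
$$\delta_c=\sup\{\delta\in(0,T]:H(\delta)\le0\}.$$
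Then $s(\delta)=R\delta$ exactly when $\delta\le\delta_c$. In case (b), $s(\delta)=w_1$ exactly when
$$\delta\le\delta_E:=G(w_1)=\frac{2c_2\,\tau(w_1)}{c_1+c_2}.$$
The threshold $\delta_E$ also appears in the proof of TS Proposition 5.

**Theorem 2.** *Under Assumption 1, $v$ is continuously differentiable near $\delta$, and $v'(\delta)>0$. With $s=s(\delta)$ and $\tau=\tau(s)$, exactly one of the following cases occurs.*

*(i) $\delta\le\delta_c$. Then $u_1^K=0$ and $v'=cR(\tau-\delta)$. If $\delta<\delta_c$, then*
$$v''=\begin{cases}cR\rho_K/B>0,&\text{if class $K$ clears before }T,\\ -cR<0,&\text{if class $K$ is positive at }T.\end{cases}$$

*(ii) Case (b) holds and $\delta\le\delta_E$. Then class 1 clears exactly at time $\delta$, and*
$$v(\delta)=\Phi(w_1)+\tfrac12(c_1-c_2)w_1\,\delta,\qquad v'=\tfrac12(c_1-c_2)w_1 .$$

*(iii) $\ell<s<R\delta$. Then $u_1^K>0$, the other classes clear strictly before time $\delta$, and $v'=cs(\tau-\delta)/\delta$ is strictly decreasing in $\delta$. Unless class $K$ clears exactly at $T$,*
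$$v''=-\frac{(c\tau/\delta)^2}{c\,\tau'(s)+2a\delta/s^3}<0 .\tag{6}$$

Here $\tau'(s)=1/B$ if class $K$ clears before $T$, and $\tau'(s)=0$ if it is positive at $T$. In cases (i) and (iii), the first derivative equals $c(R-u_1^K)(\tau-\delta)$. This is the expression of TS Proposition 5 in units of work, and differentiating it gives the form in TS Proposition 6.

### 4.3. Regular Points

This subsection is not needed for Theorem 2, and it does not use Assumption 1. Fix $\delta_0<T$ and an optimal trajectory $(x_i^*,u_i^*)$. Following TS, choose it so that each class $k\ge2$ receives exactly $\rho_k$ whenever $x_i^*=0$ and $\sum_k\rho_k<1$. Put
$$y_i^k=x_i^{k,*}+\Delta_i(\rho_k-u_i^{k,*}),\qquad E_i=\{k:x_i^{k,*}=y_i^k=0\}.$$
The *reduced* problem in period $i$ freezes $x^k=0$ and $u^k=\rho_k$ for $k\in E_i$. The point $\delta_0$ is *regular* if $n$ is constant near $\delta_0$ and the following hold in each period.

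- (C1) $y_i^k\neq0$ for $k\notin E_i$.
- (C2) Near $(x_i^*,\delta_0)$, with $x^k=0$ for $k\in E_i$, the reduced problem has value $v_i$.
- (C3) At the base point, $\partial q_i/\partial u^j<\partial q_i/\partial u^k$ whenever $j,k\notin E_i$ and $u_i^{j,*}>0=u_i^{k,*}$.

**Theorem 3** (TS Theorems 2–3). *Near a regular point, $v$ and the unique solution $u_1(\delta)$ of the reduced first-period problem are smooth. Let $\dot u=du_1/d\delta$ and $\dot x=f_\delta+(D_uf)\dot u$, and let $\nabla$ act on the unfrozen state coordinates. Then*
$$v'=g_\delta+f_\delta\cdot\nabla v_2+(v_2)_\delta,\tag{7}$$
$$\begin{aligned}v''={}&g_{\delta\delta}+(D_ug_\delta)\dot u+\bigl(f_{\delta\delta}+(D_uf_\delta)\dot u\bigr)\cdot\nabla v_2\\&+f_\delta\cdot\bigl(\nabla^2v_2\,\dot x+\nabla(v_2)_\delta\bigr)+\dot x\cdot\nabla(v_2)_\delta+(v_2)_{\delta\delta}.\end{aligned}\tag{8}$$

## 5. The Two-Class Case

Let $K=2$, $w_1>0$, $R>0$ and $\tilde\delta<T$. Let $\hat\delta$ be the supremum of the review lengths in $(0,T]$ for which $u_1^1=1$ is optimal. TS call $(\tilde\delta,\hat\delta]$ Region 2 and $(\hat\delta,T]$ Region 3. Their analysis of both regions assumes that class 2 is positive at the end of the first period.

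**Corollary 1** (TS Theorems 4–7). *We have $\hat\delta=\max\{\tilde\delta,\delta_c\}$. For $\tilde\delta<\delta<T$ with class 2 positive at time $\delta$, we have $v'>0$, and the following hold.*

*(i) If $\delta<\hat\delta$, then $v''=c_2R\rho_2/B>0$ when class 2 clears before $T$, and $v''=-c_2R<0$ when it is positive at $T$.*

*(ii) On any interval in Region 3 where class 1 clears exactly at time $\delta$, $v$ is affine.*

*(iii) On any interval in Region 3 where class 1 clears strictly before time $\delta$, $v$ is strictly concave. There $v''<0$ unless class 2 clears exactly at $T$.*

By (4), $H(\tilde\delta)$ has the sign of $\delta_E-\tilde\delta$. Region 2 is therefore nonempty exactly when $\delta_E<\tilde\delta$, so it never occurs together with the affine regime.

**Numerical illustration.** Figure 1 of TS uses $\lambda=(0.35,0.3)$, $\mu=(1.2,1.2)$, $h=(4,1)$, initial queues $(8,6)$, $T=60$ and $\delta=25$. Solving $G(s)=25$ gives $s\approx10.31$. Class 1 then clears at time $\delta w_1/s\approx16.2$, which is the value they report.

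## 6. More than Two Classes

With more classes, only the constants $a$, $R$ and $B$ in (3) change.

**Corollary 2** (TS Theorem 8). *Let $\delta<T$ be regular. Suppose that classes $1,\dots,K-1$ start positive and clear strictly before time $\delta$, and that class $K$ is positive at time $\delta$. Then:*

*(i) $v'>0$.*

*(ii) If class $K$ is positive at $T$, then $v''<0$.*

*(iii) If class $K$ clears before $T$, then $v''>0$ when $u_1^K=0$, and $v''<0$ when $u_1^K>0$.*

Regularity serves only to exclude $\delta=\delta_c$. The conclusions hold under the weaker hypothesis $\delta\ne\delta_c$.

## 7. Conclusions

The priority theorem rests on one trapezoidal perturbation, and the shape theorems rest on the fact that (3) is affine in $\delta$. The reduction requires all classes but the last to clear in the first period. We make no claim about the shape of $v$ for shorter review lengths, where TS exhibit nonmonotone examples, or about the stochastic system.

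## Appendix. Proofs

### A.1. Section 3 Proofs

**Proof of Lemma 1.** Wherever $W^k>Z$, we have $W^k>0$, so $(W^k-Z)'=\rho_k-u^k-Z'\le0$ away from breakpoints. The continuous function $W^k-Z$ starts at or below zero and hence never becomes positive. ∎

**Proof of Theorem 1.** Suppose that an optimal policy has $W^j(t_i)>0$ and $u_i^m>0$ for some $m>j$. Let $p$ be the first period after $i$ with $u_p^j>0$. By (1), $W^j>0$ on $(t_{i-1},t_{p-1}]$. Let $\sigma\in(0,\Delta_p]$ be the length of the initial part of $I_p$ on which $W^j>0$. Call the rest of $I_p$ the *tail*. If the tail has positive length, then $W^j=0$ on it and $u_p^j>\rho_j$. Define
$$b=\frac{\mathbf 1_{I_i}}{\Delta_i}-\frac{\mathbf 1_{I_p}}{\sigma},\qquad\varphi(t)=\Bigl(\int_0^tb\Bigr)^+ .$$
If there is no such $p$, omit the second term of $b$. In that case $W^j>0$ on $(t_{i-1},T]$ and there is no tail.

The function $\varphi$ rises from 0 to 1 on $I_i$. It stays at 1 until period $p$ (until $T$ if there is none), and then falls to 0 in time $\sigma$. Thus $W^j>0$ wherever $\varphi>0$. Also $\varphi'=b$ off the tail, while $\varphi=0$ and $b<0$ on the tail.

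Replace $u^j$ by $u^j+\varepsilon b$ and $u^m$ by $u^m-\varepsilon b$. The new allocations are constant on periods, and they are feasible for small $\varepsilon>0$ because $u_i^m>0$ and $u_p^j>0$. We apply Lemma 1 to the new policy, with
$$Z^j=W^j-\varepsilon\varphi,\qquad Z^m=W^m+\varepsilon\varphi .$$
Recall that $(W^k)'\ge\rho_k-u^k$ for every class.

- *Class $m$.* We have $Z^m\ge0$, and $\varphi'\ge b$ gives $(Z^m)'\ge\rho_m-(u^m-\varepsilon b)$.
- *Class $j$.* For small $\varepsilon$, we have $Z^j\ge0$ at its finitely many breakpoints, and hence everywhere. Off the tail, $\varphi'=b$ gives $(Z^j)'\ge\rho_j-(u^j+\varepsilon b)$. On the tail, this inequality reads $0\ge\rho_j-u_p^j+\varepsilon/\sigma$, which holds for small $\varepsilon$.

The new workloads of classes $j$ and $m$ are therefore at most $Z^j$ and $Z^m$, and the other classes are unaffected. The cost falls by at least
$$\varepsilon(c_j-c_m)\int_0^T\varphi>0,$$
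which contradicts optimality.

Finally, if (2) fails for class $k$, then $W^k(t_i)>0$ and $\sum_{m>k}u_i^m>0$. We have just excluded this. ∎

### A.2. Section 4 Proofs

**Proof of Proposition 1.** We consider any $\delta\le T$, with $\delta>\tilde\delta$ in case (b).

*Step 1: the cost of an allocation.* Suppose that $s_k\ge w_k$ for all $k<K$, and that $w+s>B\delta$. Class $k<K$ clears at time $\delta w_k/s_k\le\delta$, at cost $\delta c_kw_k^2/(2s_k)$. On $[0,\delta]$, class $K$ has workload
$$(w+s-Bt)-s(1-t/\delta).$$
After time $\delta$, the total workload falls at rate at most $B$, so it is at least $(w+s-Bt)^+$. Each unit of it costs at least $c$. Using the allocation $(\rho_1,\dots,\rho_{K-1},R)$ in all later periods attains this lower bound, and any optimal continuation must keep exactly this workload in class $K$. Therefore $q_1$ equals
$$Q=\Phi(s)+\delta\Bigl(\sum_{k<K}\frac{c_kw_k^2}{2s_k}-\frac{cs}2\Bigr).$$

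*Step 2: minimizing $Q$.* The function $Q$ is strictly convex on the convex set
$$P_\delta=\{u\in\mathcal U:\ s_k>0\text{ for all }k<K,\ s\ge\ell\}.$$
On this set, the constraint $u^K\ge0$ reads $s\le R\delta$. By the Cauchy–Schwarz inequality, $\sum_{k<K}c_kw_k^2/(2s_k)\ge a/s$, with equality exactly when the $s_k$ are proportional to $w_k\sqrt{c_k}$. Hence $Q$ has a unique minimizer $u(\delta)$ on $P_\delta$, given by this split of $s(\delta)$. It is continuous in $\delta$, and its value is $F(s(\delta),\delta)$.

*Step 3: the two minimizers agree.* Let $A_\delta=\mathcal U$ in case (a), and $A_\delta=\{u\in\mathcal U:s\ge w_1\}$ in case (b). The set $A_\delta$ contains every optimal first allocation, by (2) in case (b). Call $u\in A_\delta$ *strict* if $w+s>B\delta$ and, in case (a), $s_k>w_k$ for all $k<K$.

Near a strict allocation, the convex sets $A_\delta$ and $P_\delta$ coincide. By Step 1, so do the convex functions $q_1$ and $Q$ on them. Local minima of convex functions are global, so
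$$\text{a strict allocation is optimal if and only if it equals }u(\delta).\tag{9}$$
It is then the only optimal allocation, because $q_1$ is strictly convex near it.

Assumption 1 provides a strict optimal allocation at $\delta_0$, so $u(\delta_0)$ is strict. By continuity, $u(\delta)$ is strict for nearby $\delta$, and (9) shows that it is optimal. This proves (5). Finally, $\tau>\delta$ because $\delta<T$ and $w+s>B\delta$. ∎

**Proof of Theorem 2.** The three cases are $\hat s\ge R\delta$, $\hat s\le\ell$ and $\ell<\hat s<R\delta$. The statements about the allocation follow from Proposition 1. From (3),
$$F_\delta=\frac as-\frac{cs}2,\qquad F_\delta+\frac s\delta F_s=\frac{cs}\delta(\tau-\delta).\tag{10}$$
We first differentiate in the interior of each case.

*(i)* Here $v=F(R\delta,\delta)$, so (10) gives $v'=F_\delta+RF_s=cR(\tau(R\delta)-\delta)$. Thus $v''=cR(R\tau'-1)$. Substituting $\tau'=1/B$ or $\tau'=0$ gives the two stated values.

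*(ii)* Here $v=F(w_1,\delta)$ and $a=c_1w_1^2/2$, which gives the stated affine function.

*(iii)* Here $s=\hat s(\delta)$. Away from the single possible kink of $\tau$, we have $G'>0$, so $\hat s$ is differentiable. Since $F_s=0$, (10) gives
$$v'=\frac as-\frac{cs}2=\frac{cs}{\delta}(\tau-\delta).$$
The middle expression decreases strictly in $s$, and $\hat s$ increases strictly in $\delta$. So $v'$ is strictly decreasing. Differentiating $F_s=0$ gives $\hat s'=-F_{s\delta}/F_{ss}$, and hence $v''=-F_{s\delta}^2/F_{ss}$. This is (6), because
$$F_{ss}=c\tau'+2a\delta/s^3,\qquad -F_{s\delta}=a/s^2+c/2=c\tau/\delta .$$

Only $\delta_c$, $\delta_E$ and the point where $\hat s$ meets the kink of $\tau$ remain. At each of them $F_s=0$, so $v'$ tends to $F_\delta$ from both sides. Since $v$ is continuous, it is continuously differentiable there too. Positivity of $v'$ follows from $\tau>\delta$ and $c_1>c_2$. ∎

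**Proof of Theorem 3.** We show by backward induction, starting from $v_{n+1}=0$, that $v_i$ is smooth near $(x_i^*,\delta_0)$ in the unfrozen coordinates.

By (C1), each class $k\notin E_i$ has locally one of two forms.

- If $y_i^k>0$, its cost is $c_k\bigl(x^k\Delta_i+(\rho_k-u^k)\Delta_i^2/2\bigr)$ and its next state is $x^k+\Delta_i(\rho_k-u^k)$.
- If $y_i^k<0$, its cost is $c_k(x^k)^2/(2(u^k-\rho_k))$ and its next state is 0.

Classes in $E_i$ have zero cost and zero next state. In particular, the classes in $E_{i+1}$ have next state identically zero. Since $\Delta_i$ is locally affine in $\delta$, the reduced $q_i$ is smooth.

Let $S=\{k\notin E_i:u_i^{k,*}>0\}$, and consider the face of the reduced simplex on which only the coordinates in $S$ vary. We claim that the Hessian of $q_i$ along this face is positive definite at the base point. We may assume $|S|\ge2$, since otherwise the face is a point.

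By Theorem 1, every $k\in S$ except possibly the largest has $y_i^k<0$. Each such class has $x_i^{k,*}>0$. Otherwise its surplus $u_i^{k,*}-\rho_k>0$ could be given to any class whose workload is not identically zero on $I_i$, strictly lowering the cost. All workloads would thus vanish on $I_i$, with $\sum_k\rho_k<1$, and the selection rule would give $S=\{1\}$.

The Hessian of $g$ in $u$ is therefore diagonal and nonnegative, with positive entries for all but at most one index in $S$. A nonzero direction along the face has at least two nonzero coordinates, and the continuation term is convex in $u$. This proves the claim.

The implicit function theorem now gives a smooth stationary point $u_i(x,\delta)$ of $q_i$ on the face. The strict inequalities (C3) persist near the base point. By convexity and the claim, $u_i(x,\delta)$ is the unique solution of the reduced problem. By (C2), $v_i=q_i(x,u_i(x,\delta),\delta)$ is smooth, which completes the induction.

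Since $\dot u$ is tangent to the face, stationarity gives $v'=(q_1)_\delta$ near $\delta_0$. This is (7). Differentiating (7) along $u_1(\delta)$ gives (8). ∎

### A.3. Section 5 and 6 Proofs

**Proof of Corollary 1.** For $\delta\le\tilde\delta$, (2) forces $u_1^1=1$. For $\delta>\tilde\delta$, this allocation has $s=R\delta$ and is strict, because $R>B$. By (9), it is optimal exactly when $s(\delta)=R\delta$, that is, when $\delta\le\delta_c$. Hence $\hat\delta=\max\{\tilde\delta,\delta_c\}$. The remaining statements are Theorem 2 in case (b). ∎

**Proof of Corollary 2.** Assumption 1(a) holds. In view of Theorem 2, we need only exclude $\delta=\delta_c$. At that point $u_1^K=0$ and $F_s=0$. Under the optimal split, $\partial Q/\partial s_1=F_s$. Moving capacity from class 1 to class $K$ therefore changes $q_1$ at rate $-\delta F_s=0$, which contradicts (C3). ∎
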